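# The Price of an Unknown Horizon in Regularized Online DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In regularized online optimization, a learner collects a reward in each round, together with a regularizer evaluated at its average action. We ask whether the learner needs to know the horizon when the regularizer is smooth, monotone and DR-submodular. Rewards are concave or monotone DR-submodular, costs are linear, and both are chosen by an oblivious adversary. The learner may exceed its budget sublinearly, and it competes with fixed actions that respect the budget rate in every round.

We fix the approximation factor for the regularizer at its optimal value $1-1/e$ and study the best factor for the rewards. If the horizon is known, or the regularizer can be queried without limit, one can obtain $1$ for concave rewards and $1-1/e$ for DR-submodular rewards. With an unknown horizon and polynomially many queries, **the best factor is exactly $1/e$**, for both classes and every budget rate below one.

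The loss persists without costs. Allowing an arbitrarily small error per round, the best factor is then exactly $1-1/e$ for concave rewards, and it lies between $0.468$ and $0.58$ for DR-submodular rewards.

## 1 INTRODUCTION

An advertising platform earns revenue from each allocation, and it also cares about the overall reach of its allocations. Zuo et al. [2023] model such problems by the objective

$$\sum_{t=1}^T f_t(x_t)+T\,r(\bar x_T),\qquad \bar x_T=\frac1T\sum_{t=1}^T x_t,$$

subject to a resource constraint. They treat concave regularizers $r$ and DR-submodular ones. Their algorithm for the second kind takes steps of length $1/T$, so it needs the horizon in advance.

The usual remedy is to restart on epochs of doubling length. For concave $r$, Jensen's inequality combines the epochs. For DR-submodular $r$, Zuo et al. prove Jensen's inequality for points that form a chain (their Proposition 1), but epoch averages need not form one. This raises the question we study: *what can be guaranteed when the horizon is unknown?*

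Write $\beta=1-1/e$, and let $\rho$ be the budget per round. The table gives the best reward factor $\alpha\le1$ compatible with regularizer factor $\beta$, in the model of Section 2.

| Setting | Concave rewards | Monotone DR-submodular rewards |
|---|---|---|
| $T$ known, polynomially many queries | $1$ | $1-1/e$ |
| $T$ unknown, unlimited queries to $r$ only | $1$ | $1-1/e$ |
| $T$ unknown, polynomially many queries, $\rho<1$ | $\mathbf{1/e}$ | $\mathbf{1/e}$ |
| $T$ unknown, polynomially many queries, no costs | $\mathbf{1-1/e}$ | between $0.468$ and $0.58$ |

The last row allows an error $\varepsilon$ per round, with query complexity polynomial in $1/\varepsilon$. The first two rows follow from known techniques (Proposition 1). Our contributions are the last two.

- We give a horizon-free algorithm with factors $(1/e,\,1-1/e)$, regret $O(\sqrt T)$ and budget violation $O(\sqrt T/\rho)$ (Theorem 1).
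- Without costs, we raise the reward factor to $1-1/e$ for concave rewards and to $1-e^{-\beta}>0.468$ for DR-submodular rewards (Theorem 2).
- We prove the impossibility bounds in the last two rows (Theorem 3). They hold for randomized algorithms with up to $e^{\Omega(n)}$ queries in dimension $n$, even if the horizon is known within a constant factor. Linear rewards suffice for the tight bounds.

The constant $1/e$ has a simple explanation. The regularizer value that an efficient learner can certify in round $t$ enters the final objective with weight about $e^{t/T-1}$. Since the game may stop now, the learner must trade reward for this value at weight $1$. If the game continues for a long time, the weight it actually receives is $1/e$.

### 1.1 RELATED WORK

**Regularized online optimization.** Agrawal and Devanur [2015] and Balseiro et al. [2021] study concave functions of average outcomes. For a DR-submodular regularizer, Zuo et al. [2023] state the factor $\rho e^{-\rho}\le1/e$ on both terms, with i.i.d. inputs, a known horizon and a hard budget. Without costs, Theorem 2 improves both factors, for adversarial inputs and an unknown horizon. With costs, our budget convention differs from theirs. We use the benchmark of Neely and Yu [2017], because actions that are feasible only on average cannot in general be matched against an adversary [Mannor et al., 2009].

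**Online DR-submodular maximization.** Without a regularizer, $(1-1/e)$-regret $O(\sqrt T)$ is known [Chen et al., 2018; Zhang et al., 2022], and doubling removes the horizon. The factor $1-1/e$ is optimal with polynomially many queries even offline [Vondrák, 2013]. Our known-horizon baseline uses the exponential weighting of Feldman [2021], which Harvey et al. [2020] applied online.

**Unknown horizons.** Luo and Schapire [2014] and Besson and Kaufmann [2018] study how an unknown horizon affects regret bounds. Here it changes the approximation factor, and it does so only when queries are limited.

**Techniques.** Our linear upper bounds on $r$ go back to Wolsey [1982] and Vondrák [2007]. Buchbinder et al. [2025] make them algorithmic by testing points on a ray. We also use the stationary-distribution method for $\Phi$-regret [Stoltz and Lugosi, 2007; Cai et al., 2024] and Polyak feasibility steps [Hutchinson and Alizadeh, 2025]. Our lower bound hides random sets in the manner of Vondrák [2013]. Fu et al. [2026] combine such hiding with a late arrival to bound consistent submodular maximization. Our construction reveals a long nested sequence of sets, which forces the regularizer to credit actions in the order in which they were played.

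## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

Vector inequalities are coordinatewise. A continuously differentiable function $f$ is *monotone* if $\nabla f\ge0$, and *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. A DR-submodular function is concave along nonnegative directions.

We make the following assumptions throughout.

- The action set $\mathcal P\subseteq[0,1]^n$ is known, compact and convex, and contains $0$.
- The functions $r,f_t:[0,1]^n\to\mathbb R_+$ are continuously differentiable, are at most $1$ on $\mathcal P$, and have gradients of norm at most $G$.
- The regularizer $r$ is monotone and DR-submodular, and $\nabla r$ is $L$-Lipschitz.
- The rewards are all concave or all monotone DR-submodular, and the learner knows which.
- The costs $c_t$ are linear, take values in $[0,1]$ on $\mathcal P$, and have gradients of norm at most $G$. The budget rate is $\rho\in(0,1]$.

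All functions are fixed before play. After playing $x_t\in\mathcal P$, the learner sees $c_t$ and gains access to $f_t$. A *query* returns the value and gradient of $r$, or of a past reward, at any point of the cube.

Let $\mathcal P_T=\{y\in\mathcal P:c_t(y)\le\rho\text{ for all }t\le T\}$, and define

$$\mathrm{Reg}_T(\alpha,\alpha')=\max_{y\in\mathcal P_T}\Big[\alpha\sum_{t\le T}f_t(y)+\alpha'Tr(y)\Big]-\mathbb E\Big[\sum_{t\le T}f_t(x_t)+Tr(\bar x_T)\Big],$$

$$\mathrm{Viol}_T=\mathbb E\sum_{t\le T}c_t(x_t)-\rho T.$$

An algorithm is *horizon-free* if it is not given $T$. In our algorithmic bounds, $O(\cdot)$ hides polynomials in $n,G,L$. Euclidean projections $\Pi$ are taken to be exact.

### 2.2 BASIC TOOLS

Put $\ell_z(x)=r(z)+\langle\nabla r(z),x\rangle$.

**Lemma 1.** For $x,z,z'\in\mathcal P$, we have $r(x)\le\ell_z(x)$ and $|\ell_z(x)-\ell_{z'}(x)|=O(\|z-z'\|)$.

Further, let $y_1,\dots,y_k\in\mathcal P$, and let $\mu_1,\dots,\mu_k\in[0,1/T]$ sum to one. Set $z_i=\sum_{j\le i}\mu_jy_j$ and $w_i=\prod_{j>i}(1-\mu_j)$. Then

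$$r(z_k)\ge\sum_i\mu_iw_i\,\ell_{z_{i-1}}(y_i)-O(1/T),\qquad \beta\le\sum_i\mu_iw_i\le1.$$

In particular, take $z_t=\frac1T\sum_{s\le t}x_s$ and $w_t=(1-1/T)^{T-t}\in[1/e,1]$. Then

$$Tr(\bar x_T)\ge\sum_{t\le T}w_t\,\ell_{z_{t-1}}(x_t)-O(1),\qquad\sum_{t\le T}w_t\ge\beta T.\tag{1}$$

Next, fix $b\in(0,1]$. For concave rewards, set $g_t^b(x)=\nabla f_t(x)$ and $\alpha_b=b$. For DR-submodular rewards, set $g_t^b(x)=e^{b(s-1)}\nabla f_t(sx)$, with a fresh uniform $s\in[0,1]$, and $\alpha_b=1-e^{-b}$. The next inequalities are essentially those of Zhang et al. [2022] and Hassani et al. [2017].

**Lemma 2.** For $x,y,y'\in\mathcal P$,

$$\mathbb E\langle g_t^b(x),\,by+(1-b)y'-x\rangle\ge\alpha_bf_t(y)-f_t(x),$$

$$\langle\nabla f_t(x),y-x\rangle\ge f_t(y)-2f_t(x).$$

All our algorithms use one update rule. Given compact convex *sets* $C_t$, affine *constraints* $a_t$, *directions* $g_t$ and a point $u_1\in C_1$, let

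$$u_{t+1}=\Pi_{C_{t+1}}\Big(\Pi_{\{a_t\le0\}}(u_t)+g_t/\sqrt t\Big).\tag{2}$$

**Lemma 3.** Suppose that $\bigcup_tC_t$ has diameter $O(1)$ and that $\|g_t\|,\|\nabla a_t\|=O(1)$. Suppose also that some $o\in\bigcap_tC_t$ has $a_t(o)\le-\rho$ for all $t$. Then

$$\sum_{t\le T}a_t(u_t)^+=O(\sqrt T/\rho).$$

Moreover, let $u\in\bigcap_tC_t$ satisfy $a_t(u)\le0$ for all $t\le T$. For every nondecreasing or nonincreasing sequence $\omega_t\in[0,1]$,

$$\sum_{t\le T}\omega_t\langle g_t,u-u_t\rangle\le O(\sqrt T).$$

These tools give the baselines. Note that $\alpha_1=1$ for concave rewards and $\alpha_1=\beta$ for DR-submodular rewards.

**Proposition 1.** One can guarantee $\mathrm{Reg}_T(\alpha_1,\beta)\le O(\sqrt T)$ and $\mathrm{Viol}_T\le O(\sqrt T/\rho)$ in each of two settings:

1. $T$ is known, and two queries are made per round.
2. The algorithm is horizon-free, knows $r$ completely, and queries each reward once.

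## 3 HORIZON-FREE ALGORITHMS

### 3.1 WITH A RESOURCE CONSTRAINT

Whatever $T$ is, the point $z_{t-1}$ in (1) lies on the segment from $0$ to $\bar x_{t-1}$. We therefore attach to each action a value $v$ that is certified along this whole segment. With $\bar x_0=0$ and $m_t=\lceil\sqrt t\rceil$, define

$$C_t=\big\{(x,v)\in\mathcal P\times[0,1]:\ v\le\ell_{j\bar x_{t-1}/m_t}(x)\text{ for }j=0,\dots,m_t\big\},$$

$$\widehat C_t=\{(\lambda u,\lambda):u\in C_t,\ \lambda\in[0,1]\}.$$

We write $u=(u^x,u^v)$ for the two components of a pair.

The weights in (1) are still unknown. The first inequality of Lemma 2 suits weights near $1$, and the second suits weights near $1/e$. Algorithm 1 obtains both at once. A first learner proposes $p_t$, and a second learner decides where and how far to move from it.

**Algorithm 1.** Start with $p_1=0$ and $(q_1,\lambda_1)=0$. In round $t$:

1. Draw $U_t$ uniformly from $[0,1]$. Set $S_t=U_t^{\lambda_t/(1-\lambda_t)}$ and $X_t=S_tp_t+(1-S_t)q_t/\lambda_t$. At the endpoints, use $X_t=p_t$ if $\lambda_t=0$ and $X_t=q_t$ if $\lambda_t=1$.
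2. Write $X_t=(x_t,v_t)$ and play $x_t$.
3. With $h_t(x,v)=f_t(x)+v$, form the affine function
$$\phi_t(q,\lambda)=\langle\nabla h_t(X_t),q-\lambda X_t\rangle+(1-\lambda)\big(h_t(p_t)-h_t(X_t)\big).$$
4. Update $p_t$ by (2), with set $C_{t+1}$, constraint $c_t(p^x)-\rho$ and direction $(g_t^1(p_t^x),1)$.
5. Update $(q_t,\lambda_t)$ by (2), with set $\widehat C_{t+1}$, constraint $c_t(q^x)-\rho\lambda$ and direction $\nabla\phi_t$.

**Theorem 1.** For either reward class, Algorithm 1 satisfies, for every $T$,

$$\mathrm{Reg}_T(1/e,\,1-1/e)\le O(\sqrt T),\qquad\mathrm{Viol}_T\le O(\sqrt T/\rho).$$

In round $t$ it makes three queries to $f_t$ and $O(\sqrt t)$ queries to $r$.

### 3.2 WITHOUT COSTS

Without costs, a point that is good for $r$ remains available forever. The analysis can place every use of that point before all other actions.

Fix $\varepsilon\in(0,1)$ with $1/\varepsilon$ an integer. Appendix D uses $O(\varepsilon^{-4})$ queries to compute $x^\circ\in\mathcal P$ and $v^\circ\in[0,1]$ such that

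$$v^\circ\ge\max_{\mathcal P}r-\varepsilon,\qquad\ell_{\theta x^\circ}(x^\circ)\ge v^\circ-O(\varepsilon)\quad\text{for all }\theta\in[0,1].\tag{3}$$

**Algorithm 2.** Start with $(q_1,\lambda_1)=0$. In round $t$:

1. Write $q_t=\lambda_t(y_t,v_t)$, taking $(y_t,v_t)=0$ if $\lambda_t=0$. Play $x_t=(1-\lambda_t)x^\circ+\lambda_ty_t$.
2. Let $\tilde y_t$ be the average of $y_1,\dots,y_t$ with weights $\lambda_1,\dots,\lambda_t$, or $0$ if these all vanish.
3. Let $C_{t+1}$ consist of the pairs $(x,v)\in\mathcal P\times[0,v^\circ]$ that satisfy $v\le\ell_{\theta x^\circ+\theta'\tilde y_t}(x)$ for all $\theta,\theta'\in\varepsilon\mathbb Z_{\ge0}$ with $\theta+\theta'\le1$.
4. Update $(q_t,\lambda_t)$ by (2), with set $\widehat C_{t+1}$ and $a_t\equiv-1$. The direction is the gradient of
$$(q,\lambda)\mapsto\langle g_t^\beta(x_t),(1-\lambda)x^\circ+q^x\rangle-\lambda v^\circ+q^v.$$

**Theorem 2.** Suppose that all costs are zero. Algorithm 2 makes $O(\varepsilon^{-2})$ queries per round and satisfies, for every $T$,

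$$\mathrm{Reg}_T(\alpha_\beta,\,1-1/e)\le O(\varepsilon T+\sqrt T).$$

Here $\alpha_\beta=1-1/e$ for concave rewards, and $\alpha_\beta=1-e^{-(1-1/e)}>0.468$ for monotone DR-submodular rewards.

## 4 LOWER BOUNDS

**Theorem 3.** Fix $\alpha\le1$ and one of the following cases:

- **(a)** $\alpha>1/e$, a fixed $\rho\in(0,1)$, and monotone linear rewards;
- **(b)** $\alpha>1-1/e$, zero costs, and monotone linear rewards;
- **(c)** $\alpha\ge0.58$, zero costs, and monotone DR-submodular rewards.

There are constants $\varepsilon>0$ and $d\in\mathbb N$ such that the following holds for infinitely many $n$ and every $N\in\mathbb N$. Suppose that a randomized horizon-free algorithm makes at most $e^{\varepsilon n}-dN$ queries in its first $dN$ rounds. Then there are an instance with $G=L=1$ and a horizon $T\in\{N,2N,\dots,dN\}$ for which

$$\mathrm{Reg}_T(\alpha,\,1-1/e)\ge\varepsilon T\qquad\text{or}\qquad\mathrm{Viol}_T\ge\varepsilon T.$$

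Taking $N$ to be a large polynomial in $n$ rules out algorithms with $\mathrm{poly}(n,T)$ queries whose regret and violation are $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. Taking the accuracy to be inverse polynomial also rules out guarantees of the form in Theorem 2. Linear functions belong to both reward classes, so the last two rows of the table follow.

Since $r\le1$ on $\mathcal P$, these conclusions survive when the regularizer factor is lowered by $\varepsilon/2$. In particular, for DR-submodular rewards, the best *common* factor of a horizon-free algorithm with polynomially many queries is strictly below $1-1/e$, even without costs.

The proof uses the following device for hiding a good solution. For $\delta\in(0,1/2)$, let $\sigma(y)=0$ on $[0,\delta]$ and $\sigma(y)=(y-\delta)^2/y$ on $[\delta,1]$.

**Lemma 4.** Let $\psi,\chi$ be nonnegative, twice continuously differentiable DR-submodular functions on a nonnegative orthant. Let $*$ be a coordinate, with unit vector $\mathbf e_*$. Suppose that

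$$0\le\nabla\chi\le\nabla\psi,\qquad0\le\chi-\psi\le\partial_*\psi.$$

For $y\in[0,1]$, put $z'=z+(y-\sigma(y))\mathbf e_*$ and

$$R(z,y)=(1-\sigma(y))\,\psi(z')+\sigma(y)\,\chi(z').$$

Then $R$ is monotone and DR-submodular, with a locally Lipschitz gradient. It equals $\psi(z+y\mathbf e_*)$ when $y\le\delta$. Moreover, $R(z,y)\ge\psi(z')$ and $R(0,1)\ge(1-2\delta)\chi(0)$.

## 5 CONCLUSION

With a DR-submodular regularizer of the average action, knowing the horizon can save exponentially many queries. At regularizer factor $1-1/e$, we determined the best horizon-free reward factor for every budget rate below one, and for concave rewards without costs.

Two questions remain open. The first is the exact value, between $0.468$ and $0.58$, for DR-submodular rewards without costs. The second is the trade-off at smaller regularizer factors. The constant $\varepsilon$ in Theorem 3 is very small, so the theorem says little about that range.

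## A PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Monotonicity and concavity along nonnegative directions give

$$r(x)\le r(x\vee z)\le r(z)+\langle\nabla r(z),(x-z)^+\rangle\le\ell_z(x).$$

The map $z\mapsto\ell_z(x)$ is $(G+L\sqrt n)$-Lipschitz. By smoothness,

$$r(z_i)\ge(1-\mu_i)r(z_{i-1})+\mu_i\ell_{z_{i-1}}(y_i)-Ln\mu_i^2/2.$$

Unroll this recursion, using $r(0)\ge0$ and $\sum_i\mu_i^2\le1/T$. Finally, $\sum_i\mu_iw_i=1-\prod_i(1-\mu_i)\in[\beta,1]$. ∎

*Proof of Lemma 2.* For concave rewards, both claims follow from concavity and nonnegativity.

For DR-submodular rewards, let $\varphi(s)=f_t(sx)$. As in Lemma 1, $\langle\nabla f_t(sx),y\rangle\ge f_t(y)-\varphi(s)$. The term involving $y'$ is nonnegative. Hence the expectation is at least

$$\int_0^1e^{b(s-1)}\big(bf_t(y)-b\varphi(s)-\varphi'(s)\big)\,ds=(1-e^{-b})f_t(y)-\varphi(1)+e^{-b}\varphi(0).$$

This proves the first claim. For the second, take $s=1$ and use $\varphi'(1)\le\varphi(1)$, which holds because $\varphi$ is concave and nonnegative. ∎

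*Proof of Lemma 3.* Let $D$ bound the diameter, and let $K$ bound $\|g_t\|$ and $\|\nabla a_t\|$. Put $u_t'=\Pi_{\{a_t\le0\}}(u_t)$. The formula for projection onto a halfspace gives

$$\|u_t'-u\|^2\le\|u_t-u\|^2-\|u_t-u_t'\|^2-2a_t(u_t)^+|a_t(u)|/K^2.$$

Projection onto $C_{t+1}$ does not increase the distance to $u$. Expand the square in (2), and use $2K\|u_t-u_t'\|/\sqrt t\le\|u_t-u_t'\|^2+K^2/t$. This yields

$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-\frac{2\langle g_t,u-u_t\rangle}{\sqrt t}+\frac{2K^2}t-\frac{2a_t(u_t)^+|a_t(u)|}{K^2}.$$

Taking $u=o$ and summing proves the first claim.

For the second claim, drop the last term, multiply by $\sqrt t/2$, and sum over an interval $J\subseteq\{1,\dots,T\}$. We obtain

$$\sum_{t\in J}\langle g_t,u-u_t\rangle\le(D^2/2+2K^2)\sqrt T.$$

Each set $\{t:\omega_t>s\}$ is an interval, so integrating over $s\in[0,1]$ finishes the proof. ∎

## B PROOF OF PROPOSITION 1

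*Proof.* In both settings, use (2) with the constraint $c_t(x)-\rho$ and $o=0$. Lemma 3 bounds the violation. Fix $y\in\mathcal P_T$.

If $T$ is known, use the set $\mathcal P$ and the direction $g_t^1(x_t)+w_t\nabla r(z_{t-1})$. Lemmas 2 and 3 give

$$\mathbb E\sum_t\big[\alpha_1f_t(y)-f_t(x_t)+w_t\ell_{z_{t-1}}(y)-w_t\ell_{z_{t-1}}(x_t)\big]\le O(\sqrt T).$$

Now apply $\ell_z(y)\ge r(y)$ and (1).

If $r$ is known, use the direction $(g_t^1(x_t),\beta)$ on the set

$$\{(x,v)\in\mathcal P\times[0,1]:v\le\ell_z(x)\text{ for all }z\in\mathcal P\}.$$

Comparison with $(y,r(y))$ gives

$$\mathbb E\sum_t[f_t(x_t)+\beta v_t]\ge\alpha_1\sum_tf_t(y)+\beta Tr(y)-O(\sqrt T).$$

By convexity, the average $(\bar x_T,\bar v_T)$ lies in the same set. Lemma 1, applied to $T$ copies of $\bar x_T$, gives $r(\bar x_T)\ge\beta\bar v_T-O(1/T)$. ∎

## C PROOF OF THEOREM 1

*Proof.* Fix $T$ and $y\in\mathcal P_T$. By Lemma 1, both $0$ and $\hat y=(y,r(y))$ lie in every $C_t$. Lemma 3 applies to the first learner with $o=0$, and to the second with $o=(0,1)$. Write $\mathbb E_t$ for expectation over $U_t$, given the past.

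**Step 1: The sampling rule.** We claim that

$$\mathbb E_tX_t=(1-\lambda_t)p_t+q_t,\qquad\mathbb E_t\,\phi_t(q_t,\lambda_t)=0.\tag{4}$$

Both identities are immediate if $\lambda_t\in\{0,1\}$. Otherwise, $S_t$ has distribution function $s^\xi$, where $\xi=(1-\lambda_t)/\lambda_t$. Its mean is $1-\lambda_t$, which gives the first identity.

For the second, put $\varphi(s)=h_t(sp_t+(1-s)q_t/\lambda_t)$. Then

$$\phi_t(q_t,\lambda_t)=-\lambda_tS_t\varphi'(S_t)+(1-\lambda_t)\big(\varphi(1)-\varphi(S_t)\big).$$

Integration by parts gives $\mathbb E_t[S_t\varphi'(S_t)]=\xi\,(\varphi(1)-\mathbb E_t\varphi(S_t))$, and (4) follows.

By the first identity,

$$\mathbb E_tc_t(x_t)-\rho\le\big(c_t(p_t^x)-\rho\big)^++\big(c_t(q_t^x)-\rho\lambda_t\big)^+.$$

Lemma 3 now gives the violation bound.

**Step 2: Two regret inequalities.** Let $\omega_t\in[0,1]$ be deterministic and monotone. Apply Lemmas 2 and 3 to the first learner, with comparator $\hat y$. Since $\alpha_1\ge\beta$,

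$$\mathbb E\sum_t\omega_t[\beta f_t(y)+r(y)-h_t(p_t)]\le O(\sqrt T).$$

Apply Lemma 3 and (4) to the second learner, with comparator $(0,0)$. This gives $\mathbb E\sum_t\omega_t[h_t(p_t)-h_t(X_t)]\le O(\sqrt T)$. Adding the two bounds,

$$\mathbb E\sum_t\omega_t[\beta f_t(y)+r(y)-f_t(x_t)-v_t]\le O(\sqrt T).\tag{5}$$

Next use the comparator $(\hat y,1)$, for which $\phi_t(\hat y,1)=\langle\nabla h_t(X_t),\hat y-X_t\rangle$. The second inequality of Lemma 2 gives

$$\mathbb E\sum_t\omega_t[f_t(y)+r(y)-2f_t(x_t)-v_t]\le O(\sqrt T).\tag{6}$$

**Step 3: Choosing the weights.** With $w_t$ as in (1), set

$$\omega_t'=\frac{ew_t-1}{e-1},\qquad\omega_t''=\frac{1-w_t}{e-1}.$$

Both sequences are monotone and lie in $[0,1]$. They satisfy

$$\omega_t'+\omega_t''=w_t,\qquad\omega_t'+2\omega_t''\le1,\qquad\beta\omega_t'+\omega_t''\ge1/e.$$

These relations are affine in $w_t$, so it suffices to check them at $w_t=1/e$ and $w_t=1$. Add (5) with weights $\omega'$ to (6) with weights $\omega''$. Since rewards are nonnegative,

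$$\mathbb E\sum_t[f_t(x_t)+w_tv_t]\ge\frac1e\sum_tf_t(y)+\beta Tr(y)-O(\sqrt T).$$

Finally, $X_t\in C_t$ by convexity. The point $z_{t-1}=\frac{t-1}T\bar x_{t-1}$ is within $\sqrt{n/t}$ of a grid point defining $C_t$. Hence $v_t\le\ell_{z_{t-1}}(x_t)+O(1/\sqrt t)$, and (1) gives $\sum_tw_tv_t\le Tr(\bar x_T)+O(\sqrt T)$. ∎

## D PROOF OF THEOREM 2

*Proof.* **Step 1: Computing $x^\circ$.** For each $v\in\{0,\varepsilon,\dots,1\}$, start at $x=0$. While some $\theta\in\{0,\varepsilon,\dots,1\}$ has $\ell_{\theta x}(x)<v-\varepsilon$, replace $x$ by its projection onto $\{y\in\mathcal P:\ell_{\theta x}(y)\ge v\}$. Reject $v$ if this set is empty, or after more than $nG^2/\varepsilon^2$ replacements.

If $v\le\max_{\mathcal P}r$, a maximizer $y^*$ lies in all these sets. Each replacement moves $x$ by at least $\varepsilon/G$, so it lowers $\|x-y^*\|^2$ by at least $\varepsilon^2/G^2$. Such a $v$ is therefore not rejected. Let $v^\circ$ be the largest value that is not rejected, and let $x^\circ$ be its final point. The Lipschitz bound in Lemma 1 gives (3).

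**Step 2: The regularizer.** Build $\bar x_T$ from $2T$ pieces. First add the pieces $(1-\lambda_t)x^\circ/T$, and then add the pieces $\lambda_ty_t/T$ in time order.

Each piece of the first kind has $\ell$-value at least $v^\circ-O(\varepsilon)$, by (3). The partial sum before $y_t$ has the form $\theta x^\circ+\theta'\tilde y_{t-1}$ with $\theta+\theta'\le1$. Rounding $\theta,\theta'$ down to the grid shows that $y_t$ has $\ell$-value at least $v_t-O(\varepsilon)$. Apply Lemma 1, using $v_t\le v^\circ$ and $w_i\le1$:

$$Tr(\bar x_T)\ge\beta Tv^\circ-\sum_t\lambda_t(v^\circ-v_t)-O(\varepsilon T+1).\tag{7}$$

**Step 3: The rewards.** Fix $y\in\mathcal P$, and let $v=\min\{r(y),v^\circ\}\ge r(y)-\varepsilon$. The point $(\beta(y,v),\beta)$ lies in every $\widehat C_t$. Lemmas 2 and 3, with $b=\beta$ and $y'=x^\circ$, give

$$\mathbb E\sum_t[f_t(x_t)-\lambda_t(v^\circ-v_t)]\ge\alpha_\beta\sum_tf_t(y)-\beta T(v^\circ-v)-O(\sqrt T).$$

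Combining this with (7) proves the theorem. ∎

## E PROOF OF LEMMA 4

*Proof.* Let $F(z,s)=(1-s)\psi(z)+s\chi(z)$ for $s\in[0,1]$. Its first partial derivatives are nonnegative, and its second partial derivatives are nonpositive.

The function $\sigma$ has a Lipschitz derivative $p=\sigma'\in[0,1]$. For $y>\delta$, we have $p=1-\delta^2/y^2$ and $\sigma''=2\delta^2/y^3\ge0$. Hence

$$\sigma\sigma''=\frac{2\delta^2(y-\delta)^2}{y^4}\le\frac{2\delta^2(y^2-\delta^2)}{y^4}=2p(1-p).$$

For $y<\delta$, both sides vanish.

Both $\sigma(y)$ and $y-\sigma(y)$ are nondecreasing. So $R$ is monotone, and for $y\ne\delta$ all its second partials other than $R_{yy}$ are nonpositive. Put $J=\partial_*\psi-\partial_*\chi\ge0$, evaluated at $z'$. Then

$$F_s-F_*=\chi-\psi-\partial_*\psi+\sigma J\le\sigma J,$$

and therefore

$$R_{yy}=(1-p)^2F_{**}-2p(1-p)J+\sigma''(F_s-F_*)\le0.$$

Since $\nabla R$ is continuous across $y=\delta$, the function $R$ is DR-submodular. The remaining claims follow from the definition, using $\chi\ge\psi\ge0$ and $\sigma(1)\ge1-2\delta$. ∎

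## F PROOF OF THEOREM 3

*Proof.* We build two instances that the learner cannot distinguish. The first forces it to decline the early rewards, and the second penalizes it for having declined them.

Regret is nondecreasing in $\alpha$, so in case (c) we take $\alpha=0.58$. Choose parameters in the following order.

1. Take a large multiple $m$ of $3$. Set $d=m^2$ in case (a), $d=m$ in case (b), and $d=5m/3$ in case (c).
2. Take a small $\zeta>0$.
3. Take a large $V\ge3$. In case (a), also require $V\ge e/(1-\rho)$.
4. Set $\delta=\zeta/V$, $\Lambda=1+\max\{1/\zeta,\ln(V/\zeta)\}$, $M=\lceil8\Lambda/\delta\rceil$ and $\varepsilon=\delta/(16M^d)$.
5. Take any sufficiently large $k$. Set $n=2M^dk$ and $\mathcal P=\{x\in[0,1]^n:\sum_ix_i\le k\}$.

In this proof, the constants in $O(\zeta)$ depend only on $m$ and $\rho$. We divide the rewards and the regularizer by $V$ at the end.

**Step 1: The regularizers.** Split the coordinates into halves $S_1^0$ and $S_1^1$. For $\nu\in\{0,1\}$ and $j\le d$, let $S_{j+1}^\nu$ be a uniformly random subset of $S_j^\nu$ of size $|S_j^\nu|/M$. The final set $Y^\nu=S_{d+1}^\nu$ has size $k$. Define

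$$A_j(x)=\frac1k\sum_{i\in S_j^0}x_i,\qquad B_j(x)=\frac1k\sum_{i\in S_j^1}x_i,\qquad Z_j=A_j+B_j,\qquad Z=Z_1.$$

Put $E_0=0$ and $E_j=e^{-Z_j}$, so that $E_0\le E_1\le\dots\le E_d\le1$.

Choose a $C^2$ function $\tau$ that vanishes on $[0,\zeta]$ and satisfies $0\le\tau'\le1$ and $\tau(s)\ge s-2\zeta$. Let $\kappa(s)=((1-\zeta s)^+)^3$. Define

$$Q=\sum_{j=1}^d\tau(B_j)(E_j-E_{j-1}),\qquad\psi=V(1-e^{-Z})-\kappa(Z)Q,\qquad\chi^\nu=V-\nu\kappa(Z).$$

Regard these as functions on $\mathbb R_+^{2d}$. The coordinates are the masses, divided by $k$, of the cells $S_j^\nu\setminus S_{j+1}^\nu$ for $j<d$ and of the two cells $S_d^\nu$. We check the hypotheses of Lemma 4 for $(\psi,\chi^\nu)$, with $*$ the cell $S_d^\nu$.

The function $\chi^\nu$ is nondecreasing and concave in $Z$, so it is monotone and DR-submodular. The functions $\kappa Q$ and $\kappa$ are $C^2$, do not depend on $V$, and vanish outside the compact set $\{Z\le1/\zeta\}$. For large $V$, the quantity $Ve^{-Z}$ is therefore at least twice the absolute value of each of them, and of each of their first and second partials. Hence $\psi$ is DR-submodular, $\nabla\psi\ge\nabla\chi^\nu$ and $\chi^\nu\ge\psi$. Also $\psi\ge\psi(0)=0$.

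For the last hypothesis, note that $\partial_*E_j=-E_j$ and $\partial_*B_j=\nu$. Thus

$$Q+\partial_*Q=\nu\sum_j\tau'(B_j)(E_j-E_{j-1})\le\nu.$$

Since $Q\ge0$ and $\kappa'\le0$,

$$\psi+\partial_*\psi=V-\kappa\,(Q+\partial_*Q)-\kappa'Q\ge\chi^\nu.$$

Let $R^\nu(x)$ be the function from Lemma 4, where $y$ is the normalized mass of $Y^\nu$ and $z$ lists the cell masses with $Y^\nu$ removed.

For $W\ge1$, choose a concave nondecreasing $C^2$ function $\Phi_W$ that is the identity up to $W-2\zeta$ and is constant from $W-\zeta$ on. Composition with $\Phi_W$ preserves monotone DR-submodularity. Instance $\nu$ has the regularizer $r^\nu=\Phi_V(R^\nu)$. By Lemma 4 and $\delta V=\zeta$,

$$r^\nu(\mathbf 1_{Y^\nu})\ge V-\nu-2\zeta.\tag{8}$$

**Step 2: Rewards and costs.** These are the same in both instances. There are $d$ phases of $N$ rounds each. Write

$$\gamma_j=1-1/j,\qquad w_{j,i}=e^{(j-1)/i-1}.$$

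In a phase $j\le m$, the reward is $\gamma_jB_j$. The remaining data depend on the case.

- **(a)** The cost in a phase $j\le m$ is $\rho Z$. In a phase $j>m$, the cost is $\rho Z+(1-\rho)(Z-B_j)$ and the reward is zero. Put $K_j=0$.
- **(b)** There are no further phases.
- **(c)** In a phase $j>m$, the reward is $K_j\Phi_1(R_j)$, where $K_j=\lambda w_{j,d}$ and $\lambda=1/(1-\alpha)<3$. Here $R_j$ comes from Lemma 4, applied to the pair $(1-e^{-B_j},\,1)$ with $y$ the normalized mass of $Y^1$. The hypotheses of the lemma are immediate for this pair.

The comparator $\mathbf 1_{Y^0}$ is feasible through phase $m$. The comparator $\mathbf 1_{Y^1}$ is always feasible. Per round, it earns $\gamma_j$ in a phase $j\le m$ and at least $(1-2\zeta)K_j$ in a phase $j>m$.

**Step 3: Indistinguishability.** Define a *reference run* by changing the answers to queries. In phase $j$, answer regularizer queries using $\Phi_V(\psi_j)$, where $\psi_j$ keeps only the first $j$ terms of $Q$. In case (c), also replace each $R_l$ by $1-e^{-B_l}$. If the algorithm would exceed its query bound in this run, stop it and play $0$ from then on. Everything in phase $j$ of the reference run depends only on the algorithm's coins and the sets of levels at most $j$.

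Call a point $x$ *typical for phase $j$* if

$$A_j(x)\le\Lambda\ \Rightarrow\ A_{j+1}(x)<\delta/2,\qquad B_j(x)\le\Lambda\ \Rightarrow\ B_{j+1}(x)<\delta/2.$$

At a typical point, the true and reference regularizers agree in a neighborhood.

- If $Z(x)>\Lambda$, then $R^\nu$ and $\psi_j$ are both at least $V-\zeta$ near $x$, where $\Phi_V$ is constant. For $R^\nu$, use $R^\nu\ge\psi(z')$ and $Z(z')\ge Z(x)-1$.
- If $Z(x)\le\Lambda$, then $Z_{j+1}(x)<\delta$. The terms of $Q$ beyond the $j$th vanish near $x$, and so does $\sigma(y)$.

The rewards of phases $m<l\le j$ in case (c) also agree near $x$. Either $B_l(x)>\Lambda$ and both versions equal the same constant, or $B_j(x)\le\Lambda$ and $\sigma(y)$ vanishes.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoeffding, 1963, Theorem 4]. Condition on the sets of levels at most $j$, and fix $x$ with $B_j(x)\le\Lambda$. Then

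$$\mathbb E\,e^{kB_{j+1}(x)}\le e^{(e-1)\Lambda k/M}\le e^{\delta k/4}.$$

The same bound holds for $A$. By Markov's inequality, $x$ is atypical with probability at most $2e^{-\delta k/4}$.

The reference run has at most $e^{\varepsilon n}=e^{\delta k/8}$ queries and actions. Let $\mathcal E$ be the event that each of them is typical for its phase. Then $\Pr(\mathcal E)\ge1-2e^{-\delta k/8}$. On $\mathcal E$, the runs on both instances coincide with the reference run, by induction on the queries and actions.

**Step 4: The learner's payoff.** In the reference run, let $b_j$ be the average of $B_j(x_t)$ over phase $j$, and let $F_j$ be the average reward in that phase. Fix $i\le d$, and write $\bar x=\bar x_{iN}$. Let $u_i=i(1-Z(\bar x))\ge0$ be the unused mass.

On $\mathcal E$, every action from a phase before $j$ has $Z_j<\delta$. So for $j\le i$,

$$Z_j(\bar x)\le\frac{i-j+1}i+\delta,\qquad E_j(\bar x)\ge w_{j,i}-\zeta.$$

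By nesting, $B_j(\bar x)\ge\frac1i\sum_{l=j}^ib_l$. Exchanging the order of summation gives

$$Q(\bar x)\ge\sum_{j\le i}B_j(E_j-E_{j-1})-2\zeta\ge\frac1i\sum_{l\le i}b_lE_l-2\zeta\ge\frac1i\sum_{l\le i}w_{l,i}b_l-3\zeta.$$

On $\mathcal P$, we have $Q\le1$, $\kappa(Z)\ge1-3\zeta$ and $1-e^{-Z}\le\beta-(1-Z)/e$. On $\mathcal E$, we also have $Z_{d+1}(\bar x)<\delta$, so $r^\nu(\bar x)\le\psi(\bar x)$.

Let $W_i^\nu$ be the learner's objective on instance $\nu$ at horizon $iN$, divided by $N$. All quantities above are bounded independently of $k$ and $N$. For large $k$, the complement of $\mathcal E$ therefore contributes at most $\zeta i$, and

$$\mathbb EW_i^\nu\le i\beta V+\mathbb E\Big[\sum_{j\le i}(F_j-w_{j,i}b_j)-\frac Veu_i\Big]+7\zeta i.\tag{9}$$

Expectations now include the random sets.

**Step 5: The learner must decline the early rewards.** Suppose, for a contradiction, that regret and violation are at most $\zeta iN$ at every horizon $iN$ with $i\le d$, for both instances and all choices of the sets.

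Take $\nu=0$ and $i\le m$. By (8) and (9),

$$\sum_{j\le i}(w_{j,i}-\gamma_j)\,\mathbb Eb_j\le10\zeta i.$$

Every coefficient is at least $-1$. The last one is $e^{-1/i}-1+1/i\ge1/(3i^2)$. Hence

$$\mathbb Eb_i\le3i^2\Big(10\zeta i+\sum_{j<i}\mathbb Eb_j\Big).$$

By induction, $\sum_{j\le m}\mathbb Eb_j=O(\zeta)$.

**Step 6: The contradiction.** Take $\nu=1$ and $i=d$. Write

$$\Gamma=\sum_{j\le m}\gamma_j\ge m-1-\ln m,\qquad I=\sum_{j>m}w_{j,d}.$$

Combining (8), (9) and Step 5, and cancelling $d\beta V$, we get

$$\alpha\Gamma+\alpha\sum_{j>m}K_j\le\beta d+\mathbb E\Big[\sum_{j>m}(F_j-w_{j,d}b_j)-\frac Veu_d\Big]+O(\zeta).\tag{10}$$

*Case (a).* Let $s$ be the sum, over phases $j>m$, of the phase average of $Z(x_t)-B_j(x_t)$. The total cost divided by $N$ is $\rho(d-u_d)+(1-\rho)s$. The violation bound and Step 3 give

$$(1-\rho)\,\mathbb Es\le\rho\,\mathbb Eu_d+2\zeta d.$$

It follows that

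$$\mathbb E\sum_{j>m}(1-b_j)\le\mathbb E(u_d+s)\le\frac{\mathbb Eu_d+2\zeta d}{1-\rho}.$$

Recall that $V/e\ge1/(1-\rho)$, that $w_{j,d}\le1$, and that $F_j=0$ for $j>m$. So (10) gives $\alpha\Gamma\le\beta d-I+O(\zeta)$.

Comparison with an integral gives $\sum_{j\le d}w_{j,d}\ge\beta d-1$. Since $d=m^2$, we also have $\sum_{j\le m}w_{j,d}\le me^{1/m-1}$. Therefore

$$\alpha(m-1-\ln m)\le me^{1/m-1}+1+O(\zeta).$$

For $\alpha>1/e$, this fails when $m$ is large and then $\zeta$ is small.

*Case (b).* Here (10) gives $\alpha(m-1-\ln m)\le\beta m+O(\zeta)$. For $\alpha>\beta$, this fails in the same way.

*Case (c).* For $j>m$, Jensen's inequality gives $F_j\le K_j(1-e^{-b_j})$. Maximizing over $b_j$,

$$F_j-w_{j,d}b_j\le w_{j,d}(\lambda-1-\ln\lambda).$$

Since $\lambda-1=\alpha\lambda$, inequality (10) becomes

$$\alpha\Gamma+I\ln\lambda\le\beta d+O(\zeta).$$

As $m\to\infty$, the left side divided by $d$ tends to

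$$0.58\cdot0.6+(1-e^{-0.4})\ln(1/0.42)>0.6339>\beta.$$

So this inequality also fails when $m$ is large and then $\zeta$ is small.

In each case, some instance and horizon have regret or violation above $\zeta T$. Divide the rewards and the regularizer by $V$. Their values on $\mathcal P$ are now at most $1$, and the regret or violation exceeds $\zeta T/V\ge\varepsilon T$.

It remains to check the constants $G$ and $L$. Each function in the instance is a fixed function of at most $2d+1$ linear forms. It has a Lipschitz gradient on the bounded range of these forms, which does not depend on $k$. Each form has norm at most $\sqrt n/k$, and this tends to zero. Hence $G=L=1$ is valid for large $k$. ∎
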